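# The Uniqueness Threshold of Finite Composition Systems Is Their Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi proved that compositional probability measures exist when height and arity are bounded within each type. We ask how far this can be strengthened to uniqueness and efficient computation for finite systems given as lists of objects. The answer is in terms of a branching rate, which is finite when every nonterminal type is context-free or has an object made directly from terminals. Fix a bound $h\ge3$ on height and a bound $d\ge2$ on the number of nonterminal daughters. There is a critical rate $\kappa_c$ such that, under any fixed smaller bound on the rate, the measure is unique and iteration finds it in polynomial time. Under any larger bound, uniqueness can fail and approximation within some constant error is PPAD-complete. We prove $2\le\kappa_c^{h-2}\le(d/(d-1))^{d+1}$, with equality on the right when $h=3$.

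## 1 Introduction

In the composition systems of Geman, Potter and Chi [7], objects are assembled from parts, and binding functions decide which parts may be joined. Data prescribe the total probability of each type of object. Within a type, the probability of an object is proportional to the product of the probabilities of its parts. The constant of proportionality depends on the measure being defined, so the definition is a fixed point equation.

Chi [2, Proposition 4] showed that this equation can be solved whenever the objects of each type have bounded height and a bounded number of daughters. His proof uses Schauder's theorem. It does not say whether the data determine the measure, or whether the measure can be computed. Both questions arise already for finite systems, which always satisfy his hypotheses. We know of no earlier threshold or complexity result for this equation.

For a probabilistic context-free grammar, the basic parameter is the spectral radius of the mean matrix [1], called the branching rate in [3]. We extend it to composition systems. Our main result is that, for each bound on height and on the number of nonterminal daughters, uniqueness is lost at exactly the rate at which the equation passes from polynomial time to PPAD-completeness. PPAD is the complexity class of approximate Brouwer fixed points and Nash equilibria. Above the critical rate, therefore, an efficient version of Chi's theorem would give an efficient version of Brouwer's. At height three the critical rate is $8$ for two nonterminal daughters and $e$ for arbitrarily many. At height $h$ it is $1+\Theta(1/h)$.

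The closest precedent is the hard-core model. There the uniqueness threshold on the regular tree [8] separates easy from hard approximate counting, by work of Weitz [13], Sly [11], and Sly and Sun [12]. The hard-core recursion appears in our examples, and our estimate at height three uses Hölder's inequality with a tuned exponent, an idea from [10]. Those results start from an explicit extremal recursion. For $h\ge4$ we know neither the extremal system nor the exact critical rate, and we show that the two thresholds agree without them. The idea is that slow convergence in any one system can be turned into a device that carries a bit across many layers. Closing this device into a loop destroys uniqueness, and connecting copies of it simulates circuits.

Notation is fixed in §2, and the results are stated in §3. The constructions are in §4, and §5 proves that the thresholds agree. The lower bounds on the critical rate are proved in the Appendix.

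## 2 Definitions and Notations

We use the formalism of [2, §3.2]. A composition system generates a set $\Omega$ of ordered labeled trees, called *objects*, which contains the set $T$ of terminals and is closed under taking daughters. Each terminal is its own *type*. The type of any other object consists of its label and the value of the binding function on its daughters. We write $\Omega_t$ for the set of objects of type $t$, and $\mathrm{ht}(\omega)$ for height. Terminals have height 1.

The *observable measure* $Q$ is a strictly positive probability measure on types. A *compositional measure* is a probability measure $P$ on $\Omega$ that agrees with $Q$ on $T$ and satisfies

$$P(\omega)=Q(t)\,\frac{\prod_{\alpha\text{ daughter of }\omega}P(\alpha)}{\sum_{\omega'\in\Omega_t}\prod_{\alpha\text{ daughter of }\omega'}P(\alpha)},\qquad \omega\in\Omega_t,\ t\notin T.\tag{2.1}$$

Daughters are counted with multiplicity.

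**Convention.** A *system* is a composition system with finite $\Omega$, together with $Q$. From now on, types and objects are nonterminal unless stated otherwise.

**Definition 1.** The *rule* of $\omega\in\Omega_t$ consists of $t$ and the string of types of all daughters of $\omega$, including terminals. The *weight* $w_\rho$ of a rule $\rho$ is the product of $Q$ along this string, and $w(\omega)$ is the weight of the rule of $\omega$.

If the nonterminal entries of the string are $t_1,\dots,t_r$, the rule has *rank* $r$. Its objects correspond to a non-empty subset of $\Omega_{t_1}\times\dots\times\Omega_{t_r}$, whose elements are the tuples it *accepts*. A type is *context-free* if each of its rules accepts the whole product.

**Definition 2.** If $t$ is context-free, let $g_t$ be the total weight of its rules. Otherwise let $g_t$ be the total weight of its rules of rank 0. When all $g_t>0$, put

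$$K_{ts}=\frac1{g_t}\sum_{\rho\text{ rule of }t}w_\rho\,n_s(\rho),$$

where $n_s(\rho)$ is the number of daughters of type $s$ in $\rho$. The *branching rate* is the spectral radius of $K$. If some $g_t=0$, the rate is $\infty$. We write $\|K\|$ for the largest row sum.

**Remark 1.**

1. If every type is context-free, $K$ is the usual mean matrix. For the infinite grammar of [2, Example 2], the same formula gives rate $2p$, and the criterion $p\le1/2$ found there says that the rate is at most 1.
2. Arbitrary positive weights can be realized, up to a common factor. Suppose we specify $m$ types, their rules and weights, and a finite set of objects closed under taking daughters, in which every type and rule occurs. Make each type a label whose binding function is the indicator of its specified objects. Give each rule $\rho$, of rank $r$, one private terminal daughter $x_\rho$. Set $Q(t)=1/(2m)$ and $Q(x_\rho)=\eta\, w_\rho(2m)^r$, with $\eta$ chosen so that the terminals have total mass $1/2$. The weights are then $\eta w_\rho$. The factor $\eta$ cancels in $K$ and in the map $\Phi$ below, so we construct systems by listing rules and weights.

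From now on all $g_t$ are positive.

**Definition 3.** A *state* $\pi$ consists of a probability distribution on each $\Omega_t$. For $\omega\in\Omega_t$ with nonterminal daughters $\alpha_1,\dots,\alpha_r$, set

$$W_\pi(\omega)=w(\omega)\prod_{i=1}^r\pi(\alpha_i),\qquad G_t(\pi)=\sum_{\omega\in\Omega_t}W_\pi(\omega),\qquad \Phi\pi(\omega)=\frac{W_\pi(\omega)}{G_t(\pi)}.$$

The *initial state* $\pi^0$ is proportional to $w$ on each $\Omega_t$. We put

$$M=\max_t\ \frac1{g_t}\sum_{\omega\in\Omega_t}w(\omega).$$

**Remark 2.**

1. We always have $G_t(\pi)\ge g_t$, with equality if $t$ is context-free.
2. The substitution $P(\omega)=Q(t)\pi(\omega)$ identifies compositional measures with fixed points of $\Phi$. It turns $\Phi$ into the map (A3.11) of [2]. By induction on height, fixed points are strictly positive.
3. Suppose all heights are at most $h$ and all ranks are at most $r$. If two states differ by at most $\Delta$ at each object of height less than $h$, then for every $\omega\in\Omega_t$,
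$$|\Phi\pi(\omega)-\Phi\pi'(\omega)|\le\frac2{g_t}\sum_{\omega'\in\Omega_t}|W_\pi(\omega')-W_{\pi'}(\omega')|\le2Mr\Delta.\tag{2.2}$$

**Definition 4.** An *$\epsilon$-solution* is a rational state with $|\Phi\pi(\omega)-\pi(\omega)|\le\epsilon$ for all $\omega$. As input to an algorithm, a system is given by the list of its objects, each with its type and its daughters, and by rational values of $Q$. The bit length of this input is $L$.

## 3 The Critical Rate and Its Location

For $h\ge3$ and $2\le d\le\infty$, let $\mathfrak C(h,d)$ be the class of systems with all heights at most $h$ and all ranks at most $d$. Define

$$\kappa_c(h,d)=\inf\{\text{rate of }\mathcal C:\ \mathcal C\in\mathfrak C(h,d)\text{ has more than one compositional measure}\}.$$

By Chi's theorem, a system in this class with rate below $\kappa_c$ has exactly one compositional measure. The same number governs computation.

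**Theorem 1.** Fix $h\ge3$, $2\le d\le\infty$ and $0<\kappa<\infty$. Consider the systems in $\mathfrak C(h,d)$ of rate at most $\kappa$.

(a) If $\kappa<\kappa_c(h,d)$, then rounded iteration of $\Phi$ from $\pi^0$ finds the unique fixed point to within $\epsilon$ in every coordinate, in time polynomial in $L$ and $\log(1/\epsilon)$. It finds an $\epsilon$-solution in polynomial time as well.

(b) If $\kappa>\kappa_c(h,d)$, there is a constant $\epsilon>0$ for which finding an $\epsilon$-solution is PPAD-complete. Finding a state within $\epsilon$ of some fixed point in every coordinate is PPAD-hard.

**Theorem 2.** Let $\beta_d=(d/(d-1))^{d+1}$ and $\beta_\infty=e$. For $h\ge3$ and $2\le d\le\infty$,

$$\kappa_c(3,d)=\beta_d,\qquad 2^{1/(h-2)}\le\kappa_c(h,d)\le\beta_d^{1/(h-2)}.$$

When height is unrestricted, the two theorems give a dichotomy that includes the critical point.

**Corollary 3.** Every finite system of rate at most 1 has a unique compositional measure, which can be approximated within $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$. For every $\kappa>1$ and every integer $h>2+\log8/\log\kappa$, the conclusions of Theorem 1(b) hold with $d=2$.

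We do not determine $\kappa_c(h,d)$ exactly for $h\ge4$, and Theorem 1 makes no claim at $\kappa=\kappa_c$.

The upper bound in Theorem 2 is Example 2 below. The lower bounds are Propositions 9 and 10 in the Appendix, which use nothing from §§4–5. It suffices to treat finite $d$, because $\kappa_c(h,\infty)=\inf_{d<\infty}\kappa_c(h,d)$ and $\inf_d\beta_d=e$.

The value $\kappa_c(3,2)=8$ is already visible in a very small system.

**Example 1.** Take one terminal $x$, two types $a,b$, and the objects

$$a(x),\qquad b(x),\qquad a(b(x),b(x)),\qquad b(a(x),a(x)).$$

Let $Q(a)=Q(b)=p<1/2$ and $\lambda=p^2/(1-2p)$. The rate is $2\lambda$. With $u=\pi(a(x))$ and $v=\pi(b(x))$, the fixed point equations are

$$u(1+\lambda v^2)=1,\qquad v(1+\lambda u^2)=1.$$

Subtraction gives $(u-v)(1-\lambda uv)=0$. There is one solution with $u=v$. Any other has $uv=1/\lambda$ and $u+v=1$. So there are three compositional measures if the rate exceeds 8, and one otherwise. □

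## 4 Modules and Wires

A *port* is a type with at least two objects, one of which has height 2 and is designated as its *base*. The *signal* of a port in a given state is the probability of its base.

**Definition 5.** A *module* of *length* $n$ has one or two input ports, forming layer 0, and finitely many further types, arranged in layers $1,\dots,n$. We require the following.

1. Each type in layer $j\ge1$ has $g_t>0$, and its nonterminal daughters lie in layer $j-1$.
2. Among the objects of the input ports, only the bases are used as daughters.
3. Layer $n$ consists of one port, the *output*.

Given the input signals, the fixed point equations determine the distributions in layers $1,\dots,n$ successively. The resulting output signal is a continuous function of the input signals, called the *transfer function*. The *cost* is the sum, over all paths descending from the output to an input, of the product of the entries of $K$ along the path.

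When a one-input module is attached to the output of another module, lengths add, costs multiply, and transfer functions compose.

A *network* is a finite family of modules in which each input is identified with some output. Cycles are allowed. By condition 2 they create no new objects, so a network is a finite system, with the heights and ranks of its modules. Its fixed points correspond bijectively to the assignments of output signals that satisfy all the transfer equations.

**Lemma 4.** Let $\kappa>0$. If each module of a network has cost at most $\kappa^n$, where $n$ is its length, then the network has rate at most $\kappa$.

**Proof.** Put $v_t=1$ for outputs. For any other type $t$, in layer $j$ of its module, let $v_t$ be $\kappa^{-j}$ times the sum of the path products from $t$ to the inputs of that module. Then $(Kv)_t=\kappa v_t$ away from the outputs, and the cost bound gives $(Kv)_t\le\kappa v_t$ at the outputs. A type with $v_t=0$ lies on no cycle of $K$, so deleting it does not change the spectral radius. On the remaining types, $v>0$ and $Kv\le\kappa v$. □

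**Example 2.** We prove the upper bound in Theorem 2. Let $k=h-2$, $d<\infty$ and $\lambda>\beta_d/d$.

Take ports $t_1,\dots,t_k$, each with a base of weight 1 and one other object. The other object of $t_1$ has $d$ copies of the input base as daughters. For $i>1$, the other object of $t_i$ has the other object of $t_{i-1}$ as its only nonterminal daughter. If $k=1$, give the other object weight $\lambda$. If $k>1$, give these objects the weights $\tau\lambda,1,\dots,1,1/\tau$, where $\tau>0$.

This module has height $h$, length $k$ and cost $d\lambda$. Its transfer function is

$$\phi_\tau(u)=\left(1+\frac{\lambda u^d}{1+(k-1)\tau\lambda u^d}\right)^{-1},$$

which tends uniformly to $\phi(u)=1/(1+\lambda u^d)$ as $\tau\to0$.

The fixed point $u_*$ of $\phi$ satisfies $\lambda=(1-u_*)/u_*^{d+1}$. The right side is decreasing and equals $\beta_d/d$ at $1-1/d$. Hence $|\phi'(u_*)|=d(1-u_*)>1$. So there are $u_1<u_*<u_2$ in $(0,1)$ with $\phi(\phi(u_1))<u_1$ and $\phi(\phi(u_2))>u_2$.

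For small $\tau$ the same inequalities hold for $\phi_\tau$. Then $\phi_\tau\circ\phi_\tau$ has a fixed point in $[0,u_1)$ and another in $(u_2,1]$. Two copies of the module feeding each other thus form a system with at least two compositional measures. Its rate is at most $(d\lambda)^{1/k}$ by Lemma 4. Now let $\lambda\downarrow\beta_d/d$. □

We next represent bits by signals. Fix $R=4^{12}$ and put

$$I_0=\Big[0,\frac1{R+1}\Big],\quad I_1=\Big[\frac R{R+1},1\Big],\qquad J_0=\Big[0,\frac1R\Big],\quad J_1=\Big[1-\frac1R,1\Big].$$

**Lemma 5.** There is an absolute constant $A$ with the following property. For $1/4\le a<b\le1$ and $i\in\{0,1\}$, there is a one-input module of height 3, rank 2 and cost at most $A(b-a)^{-12}$ that maps $[0,a]$ into $I_i$ and $[b,1]$ into $I_{1-i}$.

**Proof.** An *inverter* of weight $\lambda$ is a port with a base of weight 1 and one other object, of weight $\lambda$, built from two copies of the input base. Its transfer function is $1/(1+\lambda u^2)$ and its cost is $2\lambda$. Any chain of inverters has height 3.

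Let $r_0=b/a$ and $r_{m+1}=\min\{r_m^{3/2},R\}$. Let $j\ge1$ be the first index with $r_j=R$. Put $a_0=a$, and $a_m=1/(4r_m)$ for $m\ge1$. For $m=0,\dots,j-1$ in turn, apply the inverter of weight $3/a_m^2$. Since $1+3r^2\ge4r^{3/2}$, it maps

$$[0,a_m]\ \text{ into }\ [1/4,1]=[r_{m+1}a_{m+1},1],\qquad [r_ma_m,1]\ \text{ into }\ [0,a_{m+1}].$$

Its cost is at most $96r_m^2$.

For $m<j$ the numbers $\log r_m$ form a geometric progression of ratio $3/2$ and are less than $\log R$. Hence $\prod_{m<j}r_m\le R^3$. Also $(3/2)^{j-1}\log r_0<\log R$ and $\log r_0\ge b-a$. Since $96<(3/2)^{12}$, these $j$ inverters together cost at most

$$96^jR^6\le R^6\left(\frac{3\log R}{2(b-a)}\right)^{12}.$$

The two input intervals have now been sent into $[0,1/(4R)]$ and $[1/4,1]$, in some order. An inverter of weight $16R$ sends these into $I_1$ and $I_0$. If the order is wrong, add an inverter of weight $(R+1)^2/R$, which maps each of $I_0,I_1$ into the other. These last steps multiply the cost by at most a constant. □

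**Definition 6.** A *wire* is a one-input module that maps $J_0$ into $I_0$ and $J_1$ into $I_1$.

The next proposition is the main construction. It converts the error of the iteration, in an arbitrary system, into a wire.

**Proposition 6.** Let $\pi$ be a fixed point of a system in $\mathfrak C(h,d)$, let $n\ge1$, and let $\omega_*$ be an object of height less than $h$. Suppose

$$\Delta=|\Phi^n\pi^0(\omega_*)-\pi(\omega_*)|>0.$$

Then there is a wire of height at most $h$, rank at most $d$ and length at least $n$, whose cost is at most

$$8^{12}AM\,\|K^n\|\,\Delta^{-12}.$$

**Proof.** For $u\in[0,1]$ let $W^u=W_\pi+u(w-W_\pi)$, and let $\pi_u$ be the state proportional to $W^u$ on each type. Note that $w\ge W_\pi>0$, that $\pi_0=\pi$, and that $\pi_1=\pi^0$. The function $f(u)=\Phi^n\pi_u(\omega_*)$ is smooth on $[0,1]$, and $|f(1)-f(0)|=\Delta$.

This function may oscillate rapidly, so we first select an interval on which it can be read reliably. Since $f$ is Lipschitz, the maximum

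$$H=\max_{0\le x<y\le1}\frac{|f(y)-f(x)|}{(y-x)^{1/12}}$$

is attained, and $H\ge\Delta$. Fix a maximizing pair, and put $\ell=y-x$ and $\delta=|f(y)-f(x)|=H\ell^{1/12}$. By maximality and the choice of $R$,

$$|f(x+\ell v)-f(x)|\le\frac\delta4\quad(v\in J_0),\qquad |f(x+\ell v)-f(y)|\le\frac\delta4\quad(v\in J_1).\tag{4.1}$$

We now build the module. Each of its first $n+1$ layers contains one copy of every type of the given system. Each object in these layers will *represent* an object of that system.

*Layer 1.* For each $\omega\in\Omega_t$, give the copy of $t$ a rule of rank 0 and weight $W^x(\omega)$. If $w(\omega)>W_\pi(\omega)$, also give it a rule of weight $\ell(w(\omega)-W_\pi(\omega))$ whose one nonterminal daughter is the input base. The resulting objects represent $\omega$. The second rule is present only if $\mathrm{ht}(\omega)\ge3$, so no representative is higher than the object it represents.

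At input signal $v$, the representatives of $\omega$ have total unnormalized mass $W^{x+\ell v}(\omega)$. The represented objects therefore have law $\pi_{x+\ell v}$. The rules of rank 0 have total weight at least $G_t(\pi)\ge g_t$. Hence every matrix entry from this layer to the input is at most $\ell M$.

*Layers $2,\dots,n+1$.* Copy the rules and weights of the given system, taking daughters from the preceding layer. Accept a tuple exactly when the tuple it represents is accepted, and let the new object represent the corresponding composite.

By induction, every object has a representative in each layer, and no representative is higher than the original. In particular, a copy is context-free exactly when the original is, so the matrix between consecutive layers is $K$. Summing over representatives shows that the represented objects in layer $j+1$ have law $\Phi^j\pi_{x+\ell v}$.

*Layer $n+2$.* Take a port with a base of weight 1, and a rule of rank 1 and weight 1 that accepts the representatives of $\omega_*$. Its height is at most $h$, and its signal is $1/(1+f(x+\ell v))$. The cost so far is at most $\ell M\|K^n\|$.

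By (4.1), there are $1/2\le a<b\le1$ with $b-a\ge\delta/8$ such that one of $J_0,J_1$ is mapped into $[0,a]$ and the other into $[b,1]$. Appending a module from Lemma 5 gives a wire. Its cost is at most

$$\ell M\|K^n\|\cdot A(8/\delta)^{12}=8^{12}AM\|K^n\|H^{-12}.$$

The length $\ell$ has cancelled, and $H\ge\Delta$. □

## 5 The Computational Transition

### 5.1 Below the Critical Rate

The definition of $\kappa_c$ prevents a wire from being cheap. This gives a convergence estimate for the whole class.

**Proposition 7.** Let $\pi$ be a fixed point of a system in $\mathfrak C(h,d)$. For every $n\ge1$ and every object $\omega$ of height less than $h$,

$$|\Phi^n\pi^0(\omega)-\pi(\omega)|\le8\left(\frac{AM\,\|K^n\|}{\kappa_c(h,d)^n}\right)^{1/12}.\tag{5.1}$$

**Proof.** We may assume the left side is positive. Take the wire from Proposition 6, with cost $c>0$ and length $m\ge n$, and identify its input with its output. Its transfer function maps each of $I_0,I_1$ into itself, so it has a fixed point in each. The network thus has at least two compositional measures. It lies in $\mathfrak C(h,d)$, and its rate is at most $c^{1/m}$ by Lemma 4. Therefore $c\ge\kappa_c^m\ge\kappa_c^n$, since $\kappa_c>1$ by Theorem 2. Comparison with the upper bound on $c$ gives (5.1). □

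**Proof of Theorem 1(a).** Fix a rational $\kappa_1\in(\kappa,\kappa_c)$. The series $\sum_n(K/\kappa_1)^n$ has nonnegative terms and converges to $(I-K/\kappa_1)^{-1}$. By Cramer's rule, the entries of this inverse have bit length polynomial in $L$. Hence $\|K^n\|\le2^{\mathrm{poly}(L)}\kappa_1^n$. Also $1\le M\le2^{\mathrm{poly}(L)}$, and all ranks are at most $L$. By (5.1) and (2.2),

$$\max_\omega|\Phi^{n+1}\pi^0(\omega)-\pi(\omega)|\le2^{\mathrm{poly}(L)}(\kappa_1/\kappa_c)^{n/12}.$$

This is at most $\epsilon/2$ for some $n$ polynomial in $L$ and $\log(1/\epsilon)$.

Round each iterate to a rational state within distance $\zeta$. By (2.2), the accumulated error is at most $(n+1)(2ML)^{n+1}\zeta$, so polynomially many bits suffice. Running the procedure to accuracy $\epsilon/(1+2ML)$ gives an $\epsilon$-solution. □

### 5.2 Above the Critical Rate

An instance of PURE-CIRCUIT has a finite set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to each node, subject to the following conditions.

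- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete, by Deligkas, Fearnley, Hollender and Melissourgos [4, Theorem 2.1].

**Proof of Theorem 1(b).** Finding a point displaced by at most $\epsilon$ is in PPAD for polynomial-time computable self-maps of rational polytopes with Lipschitz constant $2^{\mathrm{poly}(L)}$ [6, §2]. By (2.2), this applies to $\Phi$.

For hardness, choose once and for all a system in $\mathfrak C(h,d)$ that has rate less than $\kappa$ and two fixed points. By (2.2) they differ at some object $\omega_*$ of height less than $h$, say by $2\Delta_0$. For every $n$, the number $\Phi^n\pi^0(\omega_*)$ is at distance at least $\Delta_0$ from one of the two values. Proposition 6 gives a wire of length at least $n$ and cost $O(\|K^n\|)=o(\kappa^n)$.

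Next define three modules of constant cost, using Lemma 5 with $i=0$.

- For NOR, take a port with a base of weight 1 and two rules of rank 1 and weight 1, each reading one input base. Its signal is $1/(1+u+v)$. This is at least $3/4$ if $u,v\in J_0$, and at most $2/3$ if either input is in $J_1$. Append the module with $(a,b)=(2/3,3/4)$.
- For the two outputs of PURIFY, use the modules with $(a,b)=(1/4,1/2)$ and $(a,b)=(1/2,3/4)$. Both send $J_0$ into $I_0$ and $J_1$ into $I_1$. The first sends $[1/2,1]$ into $I_1$, and the second sends $[0,1/2]$ into $I_0$.

Append the wire to each of the three, with $n$ fixed so large that each resulting cost is strictly less than $\kappa^n$. Since $\kappa>1$, the cost condition of Lemma 4 holds.

Let $\mu=1/R-1/(R+1)$. Costs and transfer functions depend continuously on the positive weights. We may therefore make all weights rational, keeping the cost bounds and changing the transfer functions uniformly by less than $\mu/2$. The three modules are now fixed.

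Given a circuit, use one copy of the appropriate module for each node, and connect the copies as the gates prescribe. By Lemma 4 and Remark 1, this produces in polynomial time a system in $\mathfrak C(h,d)$ of rate at most $\kappa$.

Within each module, the equations express each layer as a uniformly continuous function of the preceding one. So there is an $\epsilon>0$, independent of the circuit, such that the output signals of any $\epsilon$-solution satisfy every transfer equation to within $\mu/2$. After decreasing $\epsilon$, the same holds for any state within $\epsilon$ of a fixed point.

Assign 0 to a node whose signal is in $J_0$, assign 1 if it is in $J_1$, and assign $\bot$ otherwise. Whenever the unperturbed transfer function takes a value in $I_i$, the actual signal is within $\mu$ of that value, and so lies in $J_i$. All gates are therefore satisfied. □

**Proof of Corollary 3.** Suppose the rate is at most 1. Let $h\le L+3$ be the larger of 3 and the maximal height, and take $d=\infty$. Theorem 2 gives uniqueness. Repeat the proof of Theorem 1(a) with $\kappa_1=1+1/(2h)$. The constant $A$ is absolute and $\kappa_1/\kappa_c\le e^{-1/(6h)}$, so the running time is still polynomial.

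For the second assertion, $\kappa^{h-2}>8=\beta_2$ implies $\kappa>\kappa_c(h,2)$. □

**Remark 3.** The reduction also applies to two other formulations in [2].

1. In the Gibbs form, one seeks positive numbers $Z_t$. These define a measure $P_Z$ that equals $Q$ on terminals and satisfies $P_Z(\omega)=Z_t\prod_\alpha P_Z(\alpha)$ for $\omega\in\Omega_t$, the product being over all daughters. Equation (3.6) of [2] requires $P_Z(\Omega_t)=Q(t)$. Suppose this holds with relative error $\epsilon$, and let $\pi$ consist of the conditional laws of $P_Z$. Our hard systems have bounded rank, so $P_Z(\omega)=Z_tW_\pi(\omega)(1+O(\epsilon))$, and $\pi$ is an $O(\epsilon)$-solution. Thus, above the critical rate, solving (3.6) with small constant relative error is PPAD-hard.

2. Chi's proof takes place in $\ell^1(\Omega)$. In our hard systems all types have equal mass, of order the reciprocal of the number of nodes. By Markov's inequality, a measure within $\epsilon$ in $\ell^1$ of a compositional measure gives all but an $O(\epsilon)$ fraction of the signals to the constant accuracy needed above. If each node feeds at most one gate, only an $O(\epsilon)$ fraction of the gates then fail. Hardness of PURE-CIRCUIT in this weakened form is equivalent to the PCP-for-PPAD conjecture [5], of which a proof is announced in [9]. Granting that conjecture, Theorem 1(b) extends to hardness at constant total variation distance. None of our numbered results depends on it.

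## Appendix

Here we prove the lower bounds in Theorem 2. We join two fixed points by a segment and show that its images under $\Phi^n$ shrink to a point.

Let $\pi,\pi'$ be fixed points. For $\theta\in[0,1]$ put

$$\pi^{(n)}=\Phi^n\big((1-\theta)\pi+\theta\pi'\big),\qquad S_n(\omega)=\partial_\theta\log\pi^{(n)}(\omega).$$

Let $E_{n,t}$ denote expectation under $\pi^{(n)}$ on $\Omega_t$. Then $E_{n,t}S_n=0$. For every $n$ the curve $\pi^{(n)}$ has endpoints $\pi$ and $\pi'$, so

$$|\pi(\omega)-\pi'(\omega)|\le\sup_\theta E_{n,t}|S_n|,\qquad\omega\in\Omega_t.\tag{A.1}$$

For $n\ge1$ and $\omega\in\Omega_t$ with nonterminal daughters $\alpha_1,\dots,\alpha_r$, differentiating the definition of $\Phi$ gives

$$S_n(\omega)=X_n(\omega)+\xi_{n,t},\qquad X_n(\omega)=\sum_iS_{n-1}(\alpha_i),$$

where $\xi_{n,t}=-\partial_\theta\log G_t(\pi^{(n-1)})=-E_{n,t}X_n$. Note that $X_n=0$ at height 2.

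Put $\gamma_{n,t}=g_t/G_t(\pi^{(n-1)})$. If $t$ is context-free, then $\gamma_{n,t}=1$ and $\xi_{n,t}=0$. Otherwise $\gamma_{n,t}$ is the probability of height 2 under $E_{n,t}$. In either case, for any function $\psi$ on $\Omega_t$,

$$E_{n,t}\psi=\gamma_{n,t}\sum_{\rho\text{ rule of }t}\frac{w_\rho}{g_t}\,E\big[\psi;\ \rho\text{ accepts }(\alpha_1,\dots,\alpha_r)\big].\tag{A.2}$$

On the right, the $\alpha_i$ are drawn independently from $\pi^{(n-1)}$, each in its own type, and $\psi$ is evaluated at their composite.

Additivity of variance in (A.2) already gives uniqueness at rates below 1. To gain from the height bound, we keep track of how much variance is carried by low objects. For a random variable $Y$ and an event $\Gamma$, define

$$\nu(Y,\Gamma)=\max\Big\{E[Y^2;\Gamma],\ \tfrac12EY^2\Big\}.$$

**Lemma 8.** If the pairs $(Y_i,\mathbf 1_{\Gamma_i})$ are independent and $EY_i=0$, then

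$$\nu\Big(\sum_iY_i,\ \bigcap_i\Gamma_i\Big)\le\sum_i\nu(Y_i,\Gamma_i).$$

**Proof.** By induction it suffices to treat two pairs. Write $\nu_i=\nu(Y_i,\Gamma_i)$, $p_i=\Pr(\Gamma_i)$ and $q_i=1-p_i$. Variances add, so only $E[(Y_1+Y_2)^2;\Gamma_1\cap\Gamma_2]$ needs an estimate.

If $p_2\le1/2$, it is at most

$$E[(Y_1+Y_2)^2;\Gamma_2]=p_2EY_1^2+E[Y_2^2;\Gamma_2]\le\nu_1+\nu_2.$$

The case $p_1\le1/2$ is symmetric.

Suppose then that $p_1,p_2>1/2$. Put $a_i=E[Y_i^2;\Gamma_i]$, $b_i=E[Y_i^2;\Gamma_i^c]$ and $m_i=E[Y_i;\Gamma_i]$. Since $m_i=-E[Y_i;\Gamma_i^c]$, we have $m_i^2\le q_ib_i$, and so $2m_1m_2\le q_2b_1+q_1b_2$. The quantity to be estimated equals

$$p_2a_1+p_1a_2+2m_1m_2\le(p_2a_1+q_2b_1)+(p_1a_2+q_1b_2).$$

The first bracket is $(p_2-q_2)a_1+q_2(a_1+b_1)$, which is at most $(p_2-q_2)\nu_1+2q_2\nu_1=\nu_1$. Likewise the second is at most $\nu_2$. □

**Proposition 9.** A system of height at most $h$ whose rate $\kappa$ satisfies $\kappa^{h-2}<2$ has only one fixed point.

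**Proof.** For $n\ge1$ and $j\ge2$ define vectors indexed by types,

$$D_{n,t}=\frac{E_{n,t}S_n^2}{\gamma_{n,t}},\qquad V^j_{n,t}=\nu\big(S_n,\{\mathrm{ht}\le j\}\big),$$

with $\nu$ computed under $E_{n,t}$. We omit the indices $n,t$ where they are clear.

First,

$$V_n^2\le\tfrac12D_n.\tag{A.3}$$

Indeed, $\frac12ES^2\le\frac12D$. The term $E[S^2;\mathrm{ht}=2]$ vanishes if $t$ is context-free, and otherwise equals $\gamma\xi^2$. In the latter case $\gamma\xi$ is the covariance of $S$ with the indicator of height 2. Hence $\gamma^2\xi^2\le\gamma(1-\gamma)ES^2$, and so $\gamma\xi^2\le\gamma(1-\gamma)D\le D/4$.

Next let $n\ge2$ and $\Gamma=\{\mathrm{ht}\le j+1\}$. An object lies in $\Gamma$ exactly when all its daughters have height at most $j$. Apply (A.2) to $X_n^2\mathbf 1_\Gamma$ and to $X_n^2/2$, drop the acceptance condition, and use Lemma 8. This gives

$$\nu(X_n,\Gamma)\le\gamma_{n,t}\,(KV^j_{n-1})_t.\tag{A.4}$$

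We claim that centering costs at most a factor $2-\gamma$, that is, $\nu(S,\Gamma)\le(2-\gamma)\nu(X,\Gamma)$. If $t$ is context-free, then $S=X$. Otherwise $\Pr(\Gamma^c)\le1-\gamma$ and $\xi+E[X;\Gamma]=-E[X;\Gamma^c]$, so

$$\begin{aligned}
E[S^2;\Gamma]&=E[X^2;\Gamma]+2\xi E[X;\Gamma]+\xi^2\Pr(\Gamma)\\
&\le E[X^2;\Gamma]+\big(E[X;\Gamma^c]\big)^2\\
&\le E[X^2;\Gamma]+(1-\gamma)E[X^2;\Gamma^c]\\
&=\gamma E[X^2;\Gamma]+(1-\gamma)EX^2\ \le\ (2-\gamma)\,\nu(X,\Gamma).
\end{aligned}$$

Together with $ES^2\le EX^2$, this proves the claim. Since $\gamma(2-\gamma)\le1$, (A.4) yields

$$V_n^{j+1}\le KV^j_{n-1}.\tag{A.5}$$

Finally, when $j=h-1$ the event $\Gamma$ is all of $\Omega_t$. Then $ES^2\le EX^2=\nu(X,\Gamma)$, and (A.4) gives

$$D_n\le KV^{h-1}_{n-1}.\tag{A.6}$$

Combining (A.3), $h-3$ applications of (A.5), and (A.6), we obtain

$$D_{n+h-2}\le\tfrac12K^{h-2}D_n,\qquad n\ge1.$$

The matrix on the right has spectral radius less than 1, and $D_1$ is bounded in $\theta$. So $D_n\to0$ uniformly in $\theta$ along $n=1+m(h-2)$. Since $E_{n,t}|S_n|\le D_{n,t}^{1/2}$, (A.1) gives $\pi=\pi'$. □

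**Proposition 10.** For $2\le d<\infty$, a system in $\mathfrak C(3,d)$ of rate less than $\beta_d$ has only one fixed point.

**Proof.** Put $q=2d/(d-1)$ and $a=1/(q-1)$. Define

$$U_{n,t}=\frac{|\xi_{n,t}|^q}{\gamma_{n,t}(1-\gamma_{n,t})^{q-1}}.$$

When $\gamma_{n,t}=1$ we have $\xi_{n,t}=0$, and we set $U_{n,t}=0$. When $\gamma_{n,t}<1$, the variable $X_n$ vanishes outside an event of probability $1-\gamma_{n,t}$. Hölder's inequality then shows that in all cases

$$U_{n,t}\le E_{n,t}|X_n|^q/\gamma_{n,t}.\tag{A.7}$$

Let $n\ge2$, and consider a rule with nonterminal daughter types $t_1,\dots,t_r$. Write $\gamma_i,\xi_i,U_i$ for the values at $(n-1,t_i)$. Every accepted daughter has height 2. So the acceptance probability is at most $\prod_i\gamma_i$, and $X_n=\sum_i\xi_i$ on acceptance. By Hölder's inequality again,

$$\Big|\sum_i\xi_i\Big|^q\le\Big(\sum_i\gamma_i^a(1-\gamma_i)\Big)^{q-1}\sum_iU_i.$$

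From (A.2) and (A.7) we get $U_n\le mKU_{n-1}$, where

$$m=\sup_{\gamma_1,\dots,\gamma_d\in(0,1]}\ \prod_{i=1}^d\gamma_i\ \Big(\sum_{i=1}^d\gamma_i^a(1-\gamma_i)\Big)^{q-1}.$$

Rules of rank less than $d$ are covered by setting the remaining $\gamma_i$ equal to 1.

To evaluate $m$, write $\gamma_i=e^{-x_i}$ and $\chi(x)=e^{-ax}(1-e^{-x})$. The function $\chi$ is largest at the point $x_0$ with $e^{-x_0}=a/(a+1)$. It is concave wherever $e^{-x}\ge a^2/(a+1)^2$, and hence on $[0,x_0]$. Replacing any $x_i>x_0$ by $x_0$ increases both factors in the definition of $m$. Once all $x_i\le x_0$, replacing them by their mean preserves the first factor and does not decrease the second. So we may take the $\gamma_i$ equal. Since $q-1=(d+1)/(d-1)$,

$$m=\max_{0<\gamma\le1}\big(d\gamma^{d-1}(1-\gamma)\big)^{\frac{d+1}{d-1}}=\Big(\frac{d-1}d\Big)^{d+1}=\frac1{\beta_d}.$$

Thus $mK$ has spectral radius less than 1. By (A.7), $U_1$ is bounded in $\theta$, so $U_n\to0$ uniformly. Since $|\xi_{n,t}|^q\le U_{n,t}$, we also have $\xi_{n,t}\to0$ uniformly. Finally, $S_n=\xi_{n,t}+\sum_i\xi_{n-1,t_i}$ at every object when $n\ge2$, so (A.1) gives $\pi=\pi'$. □

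Propositions 9 and 10, together with Example 2, prove Theorem 2.
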